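\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}

\title{Bounded Protocols for Fair Electricity Distribution\\ with Different Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the supply of electricity is smaller than the demand, households have to take turns. Let $r$ be the largest fraction of the time for which every household can be connected. Baghel, Levit and Segal-Halevi showed that, for any additive utilities, each household can also get a fraction $r$ of its total utility. With different demands their argument uses consensus division, which no finite cake-cutting protocol can compute. We ask for which demands and supplies the guarantee can nevertheless be reached by a deterministic protocol with a bounded number of cut and evaluation queries. We prove that $n^{O(n)}$ queries suffice for $n$ households whenever the underlying bin-packing linear program has a unique dual solution. For instances in which $r$ equals the supply divided by the total demand, we give a complete answer: a bounded protocol exists if and only if the households can be split into independent grids, each with share $r$ and a unique dual solution. We also settle all instances with at most three distinct demands. Three instances with seven households show that a bounded protocol, only an unbounded protocol, and no finite protocol are all possible.
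\end{abstract}

\section{Introduction}
A power company that cannot serve all its customers at once must decide who is connected at each time. Households differ in how much power they draw and in when they need it. The company usually knows the demands, from the meters or from the type of connection. It can learn the preferences over time only by asking.

Baghel, Levit and Segal-Halevi \cite{BLS} modeled this as a cake-cutting problem. The cake is a time-interval, and several agents (households) may share a piece if their demands fit within the supply. Their benchmark is the egalitarian share $r$, the largest fraction of the time that can be given to every agent. They showed that every agent can be guaranteed utility $r$ even when the agents value time differently. For identical demands they obtained this from the Even--Paz protocol \cite{EP}, which asks $O(n\log n)$ queries. For different demands they used consensus division \cite{Alon}, which cannot be found by finitely many queries \cite{RW}. They also gave an instance in which a consensus division is unavoidable.

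This leaves the impression that different demands rule out protocols. However, the company faces one particular list of demands, which it knows in advance. So we ask: \emph{for which demands and supplies is there a bounded protocol that guarantees every agent the egalitarian share?}

The answer depends on the \emph{prices} of the instance, which are the optimal dual solutions of the linear program that defines $r$. We consider four cases.
(1) When the price vector is unique, we give a protocol with $n^{O(n)}$ queries (Theorem \ref{thm:upper}).
(2) When there are several price vectors, we define an obstruction that rules out every bounded protocol (Theorem \ref{thm:lower}).
(3) When giving everyone a fraction $r$ of the time uses the entire supply, these two results match: a bounded protocol exists exactly when the instance splits into independent grids with unique prices (Theorem \ref{thm:main}).
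(4) When there are at most three distinct demands, they match again, and there is either a bounded protocol or no finite one (Theorem \ref{thm:three}).

The following instances, all analyzed below, show the possible outcomes.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Demands} & \textbf{Supply} & \textbf{Share $r$} & \textbf{Protocol}\\ \hline
$1,2,3,4,5,6,7$ & 13 & $13/28$ & bounded\\ \hline
$8,4,4,3,3,1,1$ & 12 & $1/2$ & finite, but none bounded\\ \hline
$1,2,3,4,5,6,7$ & 14 & $1/2$ & none finite\\ \hline
\end{tabular}
\end{center}

\section{Related Work}
Oluwasuji et al.\ \cite{OMZR} studied fair load shedding at the household level, using heuristics and integer programs. Baghel, Levit and Segal-Halevi \cite{BLS} introduced the model that we use, together with $q$-times bin packing, in which each item is placed in $q$ different bins. Their open questions concern packing algorithms and the number of cuts. Baghel, Ravsky and Segal-Halevi \cite{BRS} proved that $r$ is always attained by a $q$-times bin packing, with $q$ bounded by a determinant depending only on $n$. We use a similar determinant estimate. Their guarantees concern connection time and watts, so they do not need to elicit utilities.

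Segal-Halevi and Nitzan \cite{SN} studied pieces shared by fixed, disjoint families. They related unanimous proportionality to exact division and showed that finite protocols are impossible in general. Segal-Halevi and Suksompong \cite{SS} let the divider form the groups, and determined the sizes of two groups that admit a finite protocol for connected envy-free division. In electricity division the groups overlap and change over time, and our protocol relies on this freedom.

Cseh and Fleiner \cite{CF} studied unequal entitlements. Their results show that irrational entitlements can be met by a finite protocol but not by a bounded one. In the second instance of our table, the same separation occurs although every entitlement is $1/2$.

Our protocol borrows two tools: near-exact division, from Robertson and Webb \cite{RW}, and trimming with geometrically decreasing quotas, from Brams and Taylor \cite{BT}. Those works turn a disagreement between agents into a surplus, at a cost that grows without bound as the disagreement shrinks. For envy-freeness, Aziz and Mackenzie \cite{AM} removed this dependence. Their bound was recently reduced to single-exponential by Ye and Bai \cite{YB} and to polynomial by Aziz \cite{Aziz}, who also combines near-equal pieces with trimming. These protocols give each piece to one agent, so they do not handle a cut at which several agents are switched together.

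Our lower bound uses an adversary that keeps every candidate allocation away from an exact equality, as in the work of Procaccia and Wang \cite{PW} on equitable division. We need a version in which the error is proportional to the time spent on certain sets of agents, however short that time is, and we apply it at several scales at once.

\section{Electricity distribution model and notations}

\subsection{Supply and demand}
An \emph{instance} consists of a supply $\Sup>0$ and a demand $d_i>0$ for each agent $i\in[n]$. For a vector $v$ and a set $A$ of agents we write $v(A)=\sum_{i\in A}v_i$. The indicator vector of $A$ is $\one_A$, the all-ones vector is $\one$, and $D=d([n])$. A set $A$ is \emph{feasible} if $d(A)\le\Sup$, and \emph{full} if $d(A)=\Sup$.

\subsection{Utility}
The cake is $[0,1]$, and a \emph{piece} is a finite union of intervals. The utility of agent $i$ is a non-atomic probability measure $u_i$. A \emph{schedule} $\sigma$ cuts the cake into finitely many intervals and connects a feasible set on each. We write $u_i(\sigma)$ for the utility of the time at which $i$ is connected.

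\subsection{Fairness and prices}
Let $P$ be the convex hull of the indicator vectors of the feasible sets. The \emph{egalitarian share} is $r=\max\{t: t\one\in P\}$. A schedule is \emph{fair} if $u_i(\sigma)\ge r$ for all $i$.

A \emph{price vector} is a probability vector $w$ on $[n]$ with $w(A)\le r$ for every feasible $A$. At least one exists, by linear programming duality. A feasible set is \emph{tight} for $w$ if $w(A)=r$. Whenever $r\one$ is written as a mixture of feasible sets, every set in the mixture is tight for every price vector.

We always have $r\le\Sup/D$. The instance is \emph{waste-free} if $r=\Sup/D$. In this case $d/D$ is a price vector, and its tight sets are the full sets.

\subsection{Information considerations}
A \emph{protocol} for an instance is a deterministic procedure that knows the demands and the supply, and learns the utilities through the queries of \cite{RW}. An \emph{evaluation} query asks for $u_i([0,t])$. A \emph{cut} query asks for the least $t$ at which $u_i([0,t])$ equals a given value. Evaluating a piece, or cutting a prefix of it, takes a number of queries linear in its number of intervals.

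A protocol is \emph{finite} if it stops with a fair schedule for all utilities. It is \emph{bounded} if, in addition, its number of queries has an upper bound that does not depend on the utilities.

\subsection{Key assumptions}
\begin{enumerate}
\item Supply and demands are constant over time, and agents answer truthfully.
\item Only queries are counted. Computation with real numbers is free, and the number of intervals in a schedule is not restricted.
\item The instance to be solved has $\max_i d_i\le\Sup<D$, which is equivalent to $0<r<1$.
\end{enumerate}

\section{Protocols for Fair Electricity Distribution}
We treat the following cases in order:
\begin{enumerate}
\item Unique Prices
\item Several Prices
\item Waste-Free Instances
\item At Most Three Distinct Demands
\end{enumerate}

\subsection{Unique Prices}
As an example, let the demands be $1,\dots,7$ and let $\Sup=13$. There are eight full sets, which we list by their digits and use as bins with the following multiplicities.
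\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
Bin & 67 & 157 & 247 & 1237 & 256 & 346 & 1246 & 1345\\ \hline
Copies & 3 & 3 & 3 & 4 & 5 & 4 & 1 & 5\\ \hline
\end{tabular}
\end{center}
Every agent is in 13 of the 28 bins, so $r=13/28$. A price vector is tight on all eight sets, and these equations force $w=d/28$. Any two full sets differ in at least three agents. So while the supply is fully used, no two agents can settle anything by cut-and-choose.

The protocol lets one agent cut the cake into parcels that she considers equal. The others may disagree by arbitrarily small amounts. We remove from the parcels a small cake whose value is comparable to this disagreement. Then we assign the rest so that the total gain, weighted by prices, is positive. Relative to the small cake this gain is at least a constant, so an approximate division of the small cake completes the schedule.

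We begin with the standard tool for approximate division.

\begin{lemma}[Near-exact division]\label{lem:near}
Let $R$ be a piece, let $(\alpha_1,\dots,\alpha_K)$ be a probability vector, and let $0<\varepsilon<1$. One can partition $R$ into pieces $R_1,\dots,R_K$ with $|u_i(R_l)-\alpha_l u_i(R)|\le\varepsilon u_i(R)$ for all $i,l$. The number of queries is polynomial in $n$, $K$, $1/\varepsilon$ and the number of intervals of $R$. If all $\alpha_l$ are equal, the pieces can be made exactly equal for one chosen agent.
\end{lemma}
\begin{proof}
Let $N=\lfloor nK/\varepsilon^2\rfloor+1$, and let each agent cut $R$ into $N$ consecutive equal parts. Each cell of the common refinement is worth at most $u_i(R)/N$ to each $i$. Put each cell in $R_l$ with probability $\alpha_l$, independently. For the last statement, let the chosen agent instead split each cell into $K$ equal parts, and distribute them by a uniformly random bijection. In both cases $u_i(R_l)$ has mean $\alpha_l u_i(R)$ and variance at most $u_i(R)^2/N$. By Chebyshev's inequality some outcome satisfies all $nK$ conditions. Once all parts are evaluated, it can be found without further queries.
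\end{proof}

The next lemma collects what we need from uniqueness. Put $H=n!$ and $\rho=1/H^2$.

\begin{lemma}\label{lem:facet}
Suppose that $w$ is the only price vector. Let $T$ be its support, and number the agents so that $1\in T$.
\begin{enumerate}
\item[(a)] If $\|z-r\one\|_\infty\le\rho$ and $w\cdot z\le r$, then $z\in P$.
\item[(b)] There is a list of tight sets $A_1,\dots,A_k$, with $k\le n^{O(n)}$, whose indicator vectors span $\mathbb{R}^n$. Each agent in $T$ belongs to exactly $rk$ of them, and each other agent to $(r+\rho/2)k$.
\item[(c)] If $v\in\mathbb{R}^T$, $v_1=0$ and $v_j>0$, then two sets $A,B$ of this list satisfy
\[
\sum_{i\in A\cap T}w_iv_i-\sum_{i\in B\cap T}w_iv_i\ \ge\ v_j/H^3 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The polytope $P$ is full-dimensional, and it is closed under decreasing coordinates towards zero. So a facet that contains $r\one$ has a nonnegative normal, which is a multiple of a price vector. Hence the only such facet is the one given by $w\cdot z\le r$.

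Each facet has an integer inequality $a\cdot z\le b$ with $\|a\|_1\le H$, since the entries of $a$ can be taken to be minors of order $n-1$ of a matrix with entries $0,\pm1$. In particular, $r$ has denominator at most $H$, and $w_i\ge1/H$ for $i\in T$. Every other facet inequality therefore has slack at least $1/H$ at $r\one$. Moving to $z$ changes its left side by at most $H\rho=1/H$.

(b) The facet contains the indicator vectors of $n$ linearly independent tight sets $B_1,\dots,B_n$. Let $c$ be their average, and put
\[
y=r\one+\tfrac{\rho}{2}\one_{[n]\setminus T},\qquad y'=y+\tfrac{\rho}{2}(y-c).
\]
By (a), $y$ and $y'$ lie in the facet. By Carath\'eodory's theorem, $y'$ is a mixture of linearly independent tight sets. By Cramer's rule the coefficients have a common denominator at most $n^{O(n)}$. Thus $y=(y'+\frac\rho2c)/(1+\frac\rho2)$ is a mixture of tight sets that uses every $B_l$ and has a common denominator $k\le n^{O(n)}$. List each set according to its numerator.

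(c) Write $w_1\one_{\{j\}}-w_j\one_{\{1\}}=\sum_l\gamma_l\one_{B_l}$. Cramer's rule gives $\sum_l|\gamma_l|\le H$, and the inner product with $w$ gives $\sum_l\gamma_l=0$. Put $f_l=\sum_{i\in B_l\cap T}w_iv_i$. Then
\[
v_j/H^2\le w_1w_jv_j=\sum_l\gamma_lf_l\le H\,(\max_lf_l-\min_lf_l).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Every instance with a unique price vector has a bounded protocol with $n^{O(n)}$ queries.
\end{theorem}
\begin{proof}
Use the notation of Lemma \ref{lem:facet}, and put
\[
L=32nk^3H^4,\qquad m=2^nL,\qquad M=6kH^2m,\qquad \delta=\frac1{2kmMH^3}.
\]

\emph{Step 1: parcels.}
By Lemma \ref{lem:near}, divide the cake into $M$ \emph{parcels}, each worth exactly $1/M$ to agent 1 and within $1/(2M^2)$ of $1/M$ to everyone. Define the \emph{disagreement} of agent $i$ as
\[
E_i=\sum_{\text{parcels }Y}|u_i(Y)-1/M| .
\]
Then $E_1=0$ and $E_i\le1/(2M)$, so every parcel is worth at least $E_i$ to agent $i$.

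If $E_i=0$ for all $i\in T$, connect each $A_l$ on $M/k$ parcels and stop. The agents in $T$ get exactly $r$, and the others get at least $r+\rho/2-1/(2M)\ge r$.

\emph{Step 2: slivers.}
Otherwise, on every parcel, each $i\in T$ with $E_i>0$ marks a prefix worth $E_i$ to her. Some such agent $j$ has a farthest mark on at least $M/n\ge m+2$ parcels. Let $Y^+$ and $Y^-$ be a best and a worst parcel for $j$. Then
\begin{equation}\label{eq:witness}
u_j(Y^+)-u_j(Y^-)\ge E_j/M .
\end{equation}
Choose $m$ parcels other than $Y^+,Y^-$ on which $j$ has a farthest mark, and call them \emph{carriers}. The prefix of a carrier up to this mark is its \emph{sliver}. Each sliver is worth exactly $E_j$ to $j$, and at least $E_i$ to each $i\in T$.

\emph{Step 3: trimming.}
The agents of $T\setminus\{j\}$ act in turn. The $a$-th of them, say $i$, selects the $2^{n-a}L$ slivers she values most. She trims them to the value $\theta_i$ of the worst selected one. The trimmings return to their parcels.

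When $i$ acts, at least $2^{n-a+1}L$ slivers have never been selected, so $\theta_i\ge E_i$. The later agents together select at most $(2^{n-a}-1)L$ slivers. So in the end every sliver is worth at most $\theta_i$ to $i$, and at least $L$ are worth exactly $\theta_i$. The same holds for $j$ with $\theta_j=E_j$, since at least $L$ slivers are never selected.

Let $R$ be the union of the final slivers, and let $s_i=u_i(R)$. We have shown that, for $i\in T$,
\begin{equation}\label{eq:scale}
E_i\le s_i/L,\qquad u_i(\text{any sliver})\le s_i/L,\qquad 0<s_j\le mE_j .
\end{equation}

\emph{Step 4: scheduling the time outside $R$.}
Distribute the carriers among $k$ \emph{bundles} so that, for each $i\in T$, the slivers of each bundle have total value within $\rho s_i/(4k)$ of $s_i/k$. Such a distribution exists. Indeed, under independent uniform choices each total has variance at most $s_i^2/L$, by \eqref{eq:scale}. The probability that some condition fails is then at most $nk\cdot16k^2/(\rho^2L)=1/2$. Add the other parcels so that every bundle has $M/k$ parcels, with $Y^+$ and $Y^-$ in different bundles.

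An \emph{assignment} matches the bundles with $A_1,\dots,A_k$, and connects each set on the part of its bundle outside $R$. Write the resulting utility of $i\in T$ as
\[
r(1-s_i)+s_ie_i .
\]
If $s_i=0$, then $E_i=0$, this utility is $r$, and we put $e_i=0$. Agent $i$ is connected on $rk$ bundles. Their parcels have total value within $E_i$ of $r$, and their slivers have total value within $\rho s_i/4$ of $rs_i$. Hence
\begin{equation}\label{eq:err}
|e_i|\le 1/L+\rho/4\le\rho/2 .
\end{equation}
This holds for every assignment, and also after $Y^+$ and $Y^-$ exchange bundles.

Call $\sum_{i\in T}w_ie_i$ the \emph{gain} of the assignment. We claim that gain at least $\delta$ can be achieved. Put $v_i=(u_i(Y^+)-u_i(Y^-))/s_i$, with $v_i=0$ if $s_i=0$. Then $v_1=0$, and $v_j\ge1/(mM)$ by \eqref{eq:witness} and \eqref{eq:scale}. Take $A,B$ from Lemma \ref{lem:facet}(c), and an assignment that connects $A$ on $Y^+$ and $B$ on $Y^-$. Exchanging these two parcels changes the gain by at least $v_j/H^3\ge2k\delta$. So, with or without the exchange, the gain has absolute value at least $k\delta$.

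Now shift this assignment cyclically. Over the $k$ shifts, each agent in $T$ is connected on each bundle exactly $rk$ times. So each $e_i$ averages to zero, and the $k$ gains sum to zero. One of them is therefore at least $\delta$, and we use that shift.

\emph{Step 5: scheduling $R$.}
Put $z_i=r-e_i+\delta$ for $i\in T$, and $z_i=r$ otherwise. Then $w\cdot z\le r$, and $\|z-r\one\|_\infty\le\rho$ by \eqref{eq:err}. By Lemma \ref{lem:facet}(a), $z$ is a mixture of at most $n+1$ feasible sets. Divide $R$ among these sets in the proportions of the mixture, using Lemma \ref{lem:near} with $\varepsilon=\delta/(n+1)$. Each $i\in T$ gets at least $(z_i-\delta)s_i$ from $R$, so her total is at least
\[
r(1-s_i)+s_ie_i+(r-e_i)s_i=r .
\]
An agent $i\notin T$ values all the carriers together at most $2m/M$. From Step 4 alone she gets at least $r+\rho/2-E_i-2m/M\ge r$.

The number of queries is polynomial in $n$, $M$ and $1/\delta$, and hence is $n^{O(n)}$.
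\end{proof}

\subsection{Several Prices}\label{sec:lower}
Two different price vectors divide the agents into classes, according to the ratio of their two prices. We show that a bounded protocol can be forced to use only sets that hold exactly a fraction $r$ of the price of each class. On this smaller family of sets new prices may become valid, and the argument repeats.

Formally, let $w^1=w,w^2,\dots,w^s$ be probability vectors, all supported within the support $T$ of $w$. Let $\Pi_k$ be the partition of $T$ in which $i$ and $j$ share a class when $w^l_i/w_i=w^l_j/w_j$ for all $l\le k$. Let $\G_0$ be the family of all feasible sets, and for $k\ge1$ let
\[
\G_k=\{A\in\G_0:\ w(A\cap C)=r\,w(C)\text{ for all }C\in\Pi_k\}.
\]
The sequence is a \emph{chain} if $w^k(A)\le r$ for every $k$ and every $A\in\G_{k-1}$. A chain is an \emph{obstruction of length $s$} if $\G_s=\emptyset$. Since $0<r<1$, this happens in particular when $\Pi_s$ has a class with a single agent.

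For example, let the demands be $1,\dots,7$ and let $\Sup=14$. The full sets are $167$, $257$, $347$, $1247$ and their complements, so $r=1/2$. The vector $v=(1,0,1,-1,0,-1,0)$ sums to zero on each of them. Thus $w=d/28$ and $w^2=w+\varepsilon v$ are price vectors for small $\varepsilon>0$. Agent 1 is alone in her class, so they form an obstruction of length two.

\begin{theorem}\label{thm:lower}
An instance with an obstruction has no bounded protocol. An instance with an obstruction of length two has no finite protocol.
\end{theorem}

Fix an obstruction; necessarily $s\ge2$. Put $\Hh_k=\{A\in\G_{k-1}:w^k(A)=r\}$. Sets in $\G_k$ satisfy $w^l(A)=r$ for all $l\le k$. Therefore
\[
\G_0\supseteq\Hh_1=\G_1\supseteq\Hh_2\supseteq\G_2\supseteq\dots\supseteq\Hh_s\supseteq\G_s=\emptyset .
\]
Choose $g\in(0,1]$ such that $w^k(A)\le r-g$ for all $k$ and all $A\in\G_{k-1}\setminus\Hh_k$.

We use scales $1=\delta_1>\dots>\delta_s>\delta_{s+1}=0$, with $\delta_{k+1}\le g\delta_k/12$, to be fixed later. The adversary builds a vector $\nu=(\nu_1,\dots,\nu_s)$ of probability measures with densities in $[1/2,3/2]$, where $\nu_1$ is length. The utilities are $u_i=a_i\cdot\nu$, where for $i\in T$
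\[
\lambda_i=\sum_{l=1}^s\delta_lw^l_i,\qquad a_i=\frac1{\lambda_i}\bigl(\delta_1w^1_i,\dots,\delta_sw^s_i\bigr),
\]
and $a_i=(1,0,\dots,0)$ for $i\notin T$.

The points that have appeared in queries or answers divide the cake into \emph{cells}, and the adversary fixes $\nu$ on every cell. For a schedule $\sigma$ that is constant on each cell, put
\[
\Psi_k(\sigma)=\max_{C\in\Pi_k}\Bigl|\sum_{i\in C}w_i\bigl(u_i(\sigma)-r\bigr)\Bigr| ,
\]
and let $\Lambda_k(\sigma)$ be the length of time during which $\sigma$ uses sets outside $\G_k$.

\begin{lemma}\label{lem:adv}
Suppose that each $\delta_{k+1}$ is small enough in terms of the obstruction and $\delta_1,\dots,\delta_k$. The adversary can answer so that, after any number $q$ of queries,
\[
\Psi_k(\sigma)\ge\varepsilon_{k,q}\,\Lambda_k(\sigma)
\]
for every $k$ and every schedule $\sigma$ that is constant on cells and uses only sets of $\Hh_k$. Here $\varepsilon_{k,q}>0$ depends only on the instance, the obstruction, $q$ and $\delta_1,\dots,\delta_k$.
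\end{lemma}
\begin{proof}
All norms in this proof are Euclidean.

\emph{The effect of one switch.}
For $A,B\in\Hh_k$ and $C\in\Pi_k$ put
\[
b_C=\sum_{i\in C}w_i(\one_A-\one_B)_i\,a_i\in\mathbb{R}^s,\qquad b=\max_C\|b_C\|\le1 .
\]
Connecting $A$ instead of $B$ on an interval $J$ changes the sum of class $C$ in $\Psi_k$ by $b_C\cdot\nu(J)$. The coordinates of $b_C$ add up to $m_C=w(A\cap C)-w(B\cap C)$. We claim that there is $\gamma>0$, independent of $\delta_{k+1},\dots,\delta_s$, such that for every probability vector $a\in\mathbb{R}^s$,
\begin{equation}\label{eq:angle}
\max_C\operatorname{dist}(b_C,\mathbb{R}a)\ge\gamma b,\qquad\text{and}\qquad b\ge\gamma\ \text{ if some }m_C\ne0 .
\end{equation}

Suppose first that all $m_C$ are zero. Then $\|b_C-ta\|$ is at least $|t|/\sqrt s$ and at least $\|b_C\|-|t|$. So it is at least $\|b_C\|/(1+\sqrt s)$ for every real $t$.

Otherwise two classes $C,C'$ have $m_C,m_{C'}\neq0$, because $\sum_Cm_C=w(A)-w(B)=0$. Let $\delta_{k+1}$, and with it all later scales, tend to zero; for $k=s$ we are already at the limit. Then $a_i$ tends to the probability vector proportional to $(\delta_1w_i^1,\dots,\delta_kw_i^k,0,\dots,0)$. By the definition of $\Pi_k$, this vector is the same within a class and differs between classes. So $b_C$ and $b_{C'}$ tend to linearly independent vectors. For small $\delta_{k+1}$, every line through the origin is thus at least a fixed positive distance from one of them. There are finitely many pairs $A,B$, so \eqref{eq:angle} follows.

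\emph{Answering a query.}
Every query concerns a point $t$ determined by an equation $a\cdot\nu([0,t])=\alpha$. Here $a=a_i$ for a cut query to agent $i$, and $a=(1,0,\dots,0)$ for an evaluation query. If an existing point satisfies the equation, nothing changes.

Otherwise the $q$-th query splits a cell $I$ into two parts. Name them $J,J'$ so that the prescribed value $\beta=a\cdot\nu(J)$ is at most half of $a\cdot\nu(I)$. Put $\kappa=\nu(I)/|I|$ and $\ell=\beta/(a\cdot\kappa)\le|I|/2$. The adversary sets
\[
\nu(J)=\ell(\kappa+\xi),\qquad \nu(J')=\nu(I)-\nu(J),\qquad\text{where } a\cdot\xi=0,\quad \|\xi\|\le2^{-q}/6 .
\]
The first coordinate gives the position of the new point. The average densities on $J$ and $J'$ differ from those on $I$ by at most $3\|\xi\|$, so they remain in $[1/2,3/2]$ forever.

To choose $\xi$, consider any $k$ and any way $\sigma$ of placing sets of $\Hh_k$ on the new cells. Say $\sigma$ uses $A$ on $J$ and $B$ on $J'$, and let $C$ attain the maximum in \eqref{eq:angle}. The sum of class $C$ is an affine function of $\xi$, whose gradient within $a^\perp$ has norm at least $\ell\gamma b$. There are at most $s2^{n(q+1)}$ pairs $(k,\sigma)$. By comparing volumes, the allowed ball contains a point whose distance from the zero sets of all these functions with $b>0$ is at least some $\theta>0$ depending only on $n,s,q$. The adversary chooses this point, and obtains
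\begin{equation}\label{eq:noise}
\Psi_k(\sigma)\ge\theta\gamma\,\ell b\qquad\text{for all }k,\sigma .
\end{equation}

\emph{The induction.}
For $q=0$ the schedule uses one set $A$, and $\Psi_k(\sigma)$ is a positive constant if $A\notin\G_k$. For the step, let $\sigma'$ be $\sigma$ with $B$ connected on all of $I$. By \eqref{eq:noise},
\[
\varepsilon_{k,q-1}\Lambda_k(\sigma')\le\Psi_k(\sigma')\le\Psi_k(\sigma)+2\sqrt s\,\ell b\le\Bigl(1+\frac{2\sqrt s}{\theta\gamma}\Bigr)\Psi_k(\sigma).
\]
Moreover, $\Lambda_k(\sigma)\le\Lambda_k(\sigma')$ unless $A\notin\G_k$ and $B\in\G_k$. In that case some $m_C\neq0$, so $b\ge\gamma$ and
\[
\Lambda_k(\sigma)-\Lambda_k(\sigma')=|J|\le2\ell\le\frac{2}{\theta\gamma^2}\Psi_k(\sigma).
\]
These two estimates bound $\Lambda_k(\sigma)$ by a multiple of $\Psi_k(\sigma)$ that does not depend on the later scales.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
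Suppose that a finite protocol stops after $q$ queries against this adversary. Spread $\nu$ uniformly within each cell.

We may assume that the output $\sigma$ is constant on cells. Indeed, if agent $i$ is disconnected during part of a cell, then almost all her value for that cell could lie in this part, without changing any answer. The output must be fair for those utilities too. So the cells on which $i$ is connected throughout are worth at least $r$ to her, and we may disconnect her on the others.

Let $y_k$ and $z_k$ be the lengths of time during which $\sigma$ uses sets of $\G_{k-1}\setminus\Hh_k$ and of $\Hh_k\setminus\G_k$, respectively. Since $\G_s=\emptyset$, all these lengths add up to 1. If $f_l$ is the density of $\nu_l$ and $\sigma(t)$ is the set connected at time $t$, then
\[
\sum_{i\in T}\lambda_i\bigl(u_i(\sigma)-r\bigr)=\int_0^1\sum_{l=1}^s\delta_l\bigl(w^l(\sigma(t))-r\bigr)f_l(t)\,dt .
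\]
When $\sigma(t)\in\Hh_k$, the terms with $l\le k$ vanish and the integrand is at most $3\delta_{k+1}$. When $\sigma(t)\in\G_{k-1}\setminus\Hh_k$, it is at most $-g\delta_k/2+3\delta_{k+1}\le-g\delta_k/4$. Hence
\begin{equation}\label{eq:budget}
\sum_{i\in T}\lambda_i\bigl(u_i(\sigma)-r\bigr)+\frac g4\sum_k\delta_ky_k\ \le\ 3\sum_k\delta_{k+1}z_k .
\end{equation}
All terms on the left are nonnegative, so some $z_k$ is positive. Among the indices with $z_k>0$, take one that maximizes $\delta_{k+1}z_k$, and put $\eta=\delta_{k+1}/\delta_k$. By this choice, by \eqref{eq:budget}, and since $\lambda_i\ge w_i$,
\[
z_l\le\eta z_k\quad(l<k),\qquad y_l\le\frac{12s}{g}\,\eta z_k\quad(l\le k),\qquad \Psi_k(\sigma)\le3s\,\eta z_k .
\]
The first two bounds cover all the time during which $\sigma$ uses sets outside $\Hh_k$. Replace those sets by a fixed member of $\Hh_k$. The new schedule $\tilde\sigma$ has $\Lambda_k(\tilde\sigma)\ge z_k$ and $\Psi_k(\tilde\sigma)\le K\eta z_k$, where $K$ depends only on $s$ and $g$. Lemma \ref{lem:adv} gives
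\begin{equation}\label{eq:final}
\varepsilon_{k,q}\le K\,\delta_{k+1}/\delta_k .
\end{equation}

If the protocol asks at most $Q$ queries, choose $\delta_2,\dots,\delta_s$ in this order, each so small that \eqref{eq:final} fails for all $k$ and all $q\le Q$. This is possible because $\varepsilon_{k,q}$ does not depend on $\delta_{k+1},\dots,\delta_s$. For $k=s$ it fails because $\delta_{s+1}=0$. So there is no bounded protocol.

If $s=2$, fix any admissible $\delta_2$. Since $\Hh_1=\G_1$, we have $z_1=0$. So $k=2$, and \eqref{eq:final} fails for every $q$. The protocol therefore never stops against the adversary. The piecewise linear distribution functions defined by the first $q$ answers have slopes in $[1/2,3/2]$, so a subsequence converges uniformly. The limit gives utilities consistent with all the answers, on which the protocol does not stop.
\end{proof}

\subsection{Waste-Free Instances}
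For a nonempty set $C$ of agents in a waste-free instance, the \emph{grid} of $C$ is the instance formed by these agents and the supply $r\,d(C)$. If the agents are partitioned into groups, the supplies of their grids add up to $\Sup$, so the grids can be scheduled independently.

\begin{theorem}\label{thm:main}
For a waste-free instance, the following are equivalent:
\begin{enumerate}
\item[(a)] There is a bounded protocol.
\item[(b)] There is a bounded protocol with $n^{O(n)}$ queries.
\item[(c)] The agents can be partitioned into groups whose grids each have egalitarian share $r$ and a unique price vector.
\item[(d)] The agents can be partitioned into groups such that each group $C$ has, for some $q$, a $q$-times bin packing into full bins of size $r\,d(C)$ whose indicator vectors span $\mathbb{R}^C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:facet}(b) shows that (c) implies (d). Conversely, a packing as in (d) with $k$ bins has $q/k=r$, so the grid is waste-free with share $r$. Every price vector of the grid is tight on all the bins, which determines it. Next, (c) implies (b) by Theorem \ref{thm:upper}, applied to each grid, and (b) implies (a).

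Suppose that (c) fails. We construct an obstruction, starting with $w^1=d/D$. Suppose that we have a chain $w^1,\dots,w^k$ with $\G_k\ne\emptyset$. Each member of $\G_k$ meets each class of $\Pi_k$ in a full set of the grid of that class. Since (c) fails, the grid of some class $C$ has share less than $r$, or has share $r$ and several price vectors.

In both cases this grid has a price vector that is not proportional to the demands. In the second case this is clear. In the first case any of its price vectors will do, since the grid has a full set, and proportional prices would give that set the price $r$.

Extend this vector by zeros and call it $w^{k+1}$. Then $w^{k+1}(A)\le r$ for all $A\in\G_k$, and $\Pi_{k+1}$ has more classes than $\Pi_k$. So we reach $\G_s=\emptyset$ with $s\le n$, and (a) fails by Theorem \ref{thm:lower}.
\end{proof}

The positive case is common. For integer data, a moderate number of small households is enough.

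\begin{proposition}
Suppose that the supply and the demands are integers, and that $n_1$ agents have demand 1, where $n_1\min(\Sup/D,\,1-\Sup/D)>\max_id_i$. Then the instance is waste-free and has a unique price vector.
\end{proposition}
\begin{proof}
It suffices to show that every $z$ with $d\cdot z=\Sup$ that is close enough to $(\Sup/D)\one$ lies in $P$. Order the agents with $d_i>1$ by decreasing demand, and let $Z_i$ be the partial sums of their $z_i$. For $U$ uniform in $[0,1)$, connect $i$ if $\lfloor Z_i+U\rfloor>\lfloor Z_{i-1}+U\rfloor$. This happens with probability $z_i$, and the number connected in each prefix is within 1 of its mean. By summation by parts, the remaining supply $K$ is an integer within $\max_id_i$ of its mean.

For the agents of demand 1, the numbers $z_i+(K-\mathbb{E}K)/n_1$ therefore lie in $[0,1]$, and they add up to $K$. So we can connect exactly $K$ of these agents with these conditional probabilities. The resulting random feasible set has mean $z$.
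\end{proof}

Theorem \ref{thm:main} becomes false if ``bounded'' is replaced by ``finite'' in (a).

\begin{proposition}\label{prop:unbounded}
The instance with demands $8,4,4,3,3,1,1$ and supply $12$ has a finite protocol but no bounded protocol.
\end{proposition}
\begin{proof}
The full sets have the forms $8+4$, \ $8+3+1$, \ $4+4+3+1$ and $4+3+3+1+1$. The complement of a full set is full. So $r=1/2$, and all full sets are tight for all price vectors. It follows that every price vector begins with $(1/3,1/6,1/6)$.

For small $\varepsilon>0$, put
\[
w^1=\frac d{24},\qquad w^2=(1-\varepsilon)w^1+\frac\varepsilon6(2,1,1,1,1,0,0),\qquad w^3=\frac12(1,1,0,0,0,0,0).
\]
The first two are price vectors, and the classes of $\Pi_2$ have demands $\{8,4,4\}$, $\{3,3\}$ and $\{1,1\}$. A set in $\G_2$ meets the first class either in the 8 alone or in the two 4's, so $w^3$ equals $1/2$ on it. The first agent is alone in her class of $\Pi_3$. This is an obstruction, so there is no bounded protocol.

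For a finite protocol, let the first agent halve the cake, and let $p_i$ be the value of the left half to agent $i$. If $p_1=p_2=p_3$, connect the 8 on the left half and both 4's on the right half. Each of the two remaining pairs uses cut-and-choose. The load is always 12.

Otherwise, we claim that there are $x,y\in P$ with $p_ix_i+(1-p_i)y_i>r$ for all $i$. If not, the minimax theorem gives a probability vector $\lambda$ such that the vectors $v_i=\lambda_ip_i$ and $v'_i=\lambda_i(1-p_i)$ satisfy $\max_Av(A)+\max_Av'(A)\le r$, with maxima over feasible sets. Since $r\one\in P$, these maxima are at least $r\|v\|_1$ and $r\|v'\|_1$, so equality holds in both. Thus $v$ and $v'$ are nonnegative multiples of price vectors, and $\lambda=v+v'$ is a price vector. Then $p_i=v_i/\lambda_i=\|v\|_1$ for $i=1,2,3$, a contradiction.

The protocol computes such $x$ and $y$. It approximates them on the two halves by Lemma \ref{lem:near}, with an error smaller than the surplus.
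\end{proof}

\subsection{At Most Three Distinct Demands}
If demands are fixed by the type of connection, they may take only a few values. We call the set of all agents with a given demand a \emph{type}. The next result does not assume that the instance is waste-free.

\begin{theorem}\label{thm:three}
For an instance with at most three distinct demands, the following are equivalent: there is a bounded protocol; there is a finite protocol; there is no obstruction of length two.
\end{theorem}
\begin{proof}
By Theorems \ref{thm:upper} and \ref{thm:lower}, it remains to find a bounded protocol when there are several price vectors and no obstruction of length two. Take $w$ in the relative interior of the polytope of price vectors. Its support $T$ contains the support of every price vector, and its tight sets are tight for every price vector.

Suppose that some price vector differs on two agents $i,j$ of the same type. Exchanging their prices gives another price vector. Hence $w+\varepsilon(\one_{\{i\}}-\one_{\{j\}})$ is a price vector for small $\varepsilon$. Together with $w$ it makes $\{i\}$ a class, which is an obstruction. So all price vectors are constant on types.

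Choose a generic price vector $w^2$, so that every price vector is proportional to $w$ on each class of $\Pi_2$. The classes are unions of types, and there are two or three of them.

If there are three, they are the types. A member of $\G_2$ is then a feasible set containing exactly a fraction $r$ of each type. Give each type the corresponding supply, and use the protocol of \cite{BLS} for identical demands.

If there are two classes, one of them, $C'$, is a single type. Call the other $C$. The equations $w(A)=w^2(A)=r$ show that every set tight for $w$ belongs to $\G_2$, and so contains exactly $r|C'|$ agents of $C'$. Give $C'$ the supply $r\,d(C')$ and treat it as before.

The other agents, with the remaining supply, have share at least $r$, since $r\one$ is a mixture of tight sets. Any set $B$ feasible for them can be completed by $r|C'|$ agents of $C'$, which gives $w(B)\le r\,w(C)$. So their share is exactly $r$. Let $w'$ be any of their price vectors, extended by zeros. It is at most $r$ on all sets tight for $w$, so $(1-\varepsilon)w+\varepsilon w'$ is a price vector of the original instance for small $\varepsilon$. Hence $w'$ is supported on $C$ and proportional to $w$ there. It is therefore unique, and Theorem \ref{thm:upper} applies.
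\end{proof}

\section{Conclusion and Future Work}
We asked when the egalitarian share in electricity distribution can be guaranteed with a bounded number of queries. A unique price vector is always sufficient. For waste-free instances, splitting into independent grids with unique prices is necessary and sufficient. With at most three distinct demands, a bounded protocol exists whenever a finite one does, and Proposition \ref{prop:unbounded} shows that this fails with four.

We have not characterized the instances that waste some supply and have four or more distinct demands. For these, Theorem \ref{thm:upper} gives a sufficient condition and Theorem \ref{thm:lower} a necessary one, and we do not claim that they coincide. We also do not know whether unique prices allow a polynomial number of queries. Finally, our protocol switches households far too often for practical use, and it would be useful to know how few cuts a bounded protocol can make.

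\end{document}
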